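# HOW MANY LOCAL MINIMA CAN GAUSSIAN SMOOTHING CREATE FROM A BOUNDED QUASICONVEX FUNCTION?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Convolution with a Gaussian kernel is used in derivative-free optimization to remove spurious local minima. We determine how many it can create when the original function has no traps at all. Let $f:\mathbb R^n\to[0,1]$ be quasiconvex, and let $F$ be its Gaussian convolution. For $n\ge2$ and small $\varepsilon$, the largest possible number of local minima of $F$ separated by barriers of height $\varepsilon$ is $\exp(\Theta(\Lambda))$, where $\Lambda=n\log(1+1/(n\sqrt\varepsilon))$ and the implied constants are absolute. In particular, the maximum over all dimensions is finite and equals $\exp(\Theta(\varepsilon^{-1/2}))$.

For $n\ge3$, every randomized algorithm needs $\exp(\Omega(\Lambda))$ evaluations of $f$ in the worst case to minimize $F$ within $\varepsilon$, even when a minimizer of $f$ is given. We match this bound, up to the constant in the exponent and a factor polynomial in the dimension, the radius of the feasible set, and a warm-start parameter.

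**Key words.** Gaussian smoothing; derivative-free optimization; quasiconvex functions; spurious local minima; oracle complexity

**AMS subject classifications.** 90C26, 90C56, 90C60, 26B25

## 1. Introduction.

This paper concerns the limits of global guarantees for the problem

$$\min_{x\in C}F(x),\qquad F(x):=\mathbb E[f(x+\sigma Z)],\quad Z\sim\mathcal N(0,I),\tag{1.1}$$

in which $C\subset\mathbb R^n$ is convex and compact, $\sigma>0$ is given, and only values of $f$ can be observed. Maggiar, Wächter, Dolinskaya, and Staum [14] proposed (1.1) for simulation output with deterministic noise. They prove that, almost surely, all limit points of their trust-region method are stationary for $F$. Their experiments indicate that the method also tends to escape the traps caused by the noise.

We ask whether this second property can be guaranteed in a very favorable case. Let $\mathcal Q_n$ be the class of functions $f:\mathbb R^n\to[0,1]$ that are *quasiconvex*, meaning that all their sublevel sets are convex. Along any segment, such a function stays at or below the larger of its two end values. Every barrier in $F$ is therefore produced by the smoothing.

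We call points $x_1,\dots,x_N\in C$ *$\varepsilon$-separated* if, for $i\neq j$, every continuous path in $C$ from $x_i$ to $x_j$ contains a point $z$ with

$$F(z)\ge\max\{F(x_i),F(x_j)\}+\varepsilon.$$

The path components of the sets $\{x\in C:F(x)<F(x_i)+\varepsilon\}$ that contain the respective $x_i$ are then disjoint, and each contains a local minimizer of (1.1). Let $M_n(\varepsilon)$ be the supremum of $N$ over all $f\in\mathcal Q_n$ and all $C$. By scaling, it does not depend on $\sigma$.

Our main result (Theorems 2.5 and 3.3) is that there are absolute constants $c_1,c_2,\varepsilon_0>0$ such that, for $n\ge2$ and $0<\varepsilon\le\varepsilon_0$,

$$e^{c_1\Lambda}\le M_n(\varepsilon)\le e^{c_2\Lambda},\qquad \Lambda:=n\log\Big(1+\frac1{n\sqrt\varepsilon}\Big).\tag{1.2}$$

The count is thus polynomial in $1/\varepsilon$ in each fixed dimension. Its logarithm saturates at order $\varepsilon^{-1/2}$ once $n\ge\varepsilon^{-1/2}$, however large $C$ may be.

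**1.1. Motivation: Piecewise Constant Output.** One source of noise named in [14] is the piecewise constant approximation of a continuous function. Rounding the value of a convex function, or applying any other nondecreasing map to it, gives a quasiconvex function. So $\mathcal Q_n$ is a natural first class on which to try to strengthen stationarity to global optimality.

Theorem 2.5 shows that, for $n\ge3$, this costs at least $\exp(\Omega(\Lambda))$ evaluations. The bound holds whatever sampling distributions, regression weights, or rules for reusing samples are chosen. The hard functions are piecewise constant, and minimizing them without smoothing is trivial, because the starting point is already a global minimizer. Theorem 4.2 shows that the order of the exponent is optimal under a warm-start assumption that these functions satisfy.

**1.2. Smoothing and Unimodality.** Gaussian convolution preserves unimodality on the line [8] and log-concavity in every dimension [18]. For $n\ge2$ it can create local extrema [13] and destroy quasiconcavity [9]; see also [3]. The closest work we know is that of Ishige, Salani, and Takatsu [10], who characterize the notions of concavity preserved by the heat flow. These results show that a shape property can be lost, but they do not bound the number or depth of the resulting extrema.

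Modes of Gaussian mixtures have been counted in terms of the number of components or the location of their means [1, 6, 11, 16]. Polyanskiy and Wu [17, Section 5.5] observe that a mixture of two log-concave densities can already have infinitely many modes. This is one reason to count only minima of a given depth. We are not aware of an earlier dimension-free bound on $M_n(\varepsilon)$, or of an earlier example in which the count is superpolynomial in $1/\varepsilon$.

**1.3. Lower Bounds in Derivative-Free Optimization.** Lower bounds are available for finding stationary points [12, 23] and for minimizing approximately convex functions [19]. In those settings the original problem is itself difficult. Here the difficulty arises only when $f$ is replaced by $F$.

Our proofs use several classical ideas: hiding a bump from an algorithm [15], packing homothetic copies of a convex hull [5], and reducing a nonconvex problem to a list of convex ones, as Vavasis [22] does for quadratic programs. The new ingredients are Lemma 2.3, which embeds any suitably scaled semiconcave function in a smoothed quasiconvex one, and Lemma 3.2, which bounds the nonconvexity of $F$ independently of $n$.

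**1.4. Notation and Structure of the Paper.** From now on $\sigma=1$, and $\|\cdot\|$ is the Euclidean norm. The letter $c$ denotes positive absolute constants that may change between occurrences. With $m:=\min\{n,\varepsilon^{-1/2}\}$ and $0<\varepsilon\le1$, we have

$$m\log2\le m\log\Big(1+\frac1{m\sqrt\varepsilon}\Big)\le\Lambda\le 2m\log\Big(1+\frac1{m\sqrt\varepsilon}\Big),\qquad \Lambda\ge\log(1+\varepsilon^{-1/2}).\tag{1.3}$$

These inequalities hold because $\Lambda$ increases with $n$ and is at most $\varepsilon^{-1/2}$.

We use two facts about a convex set $D$. By Prékopa's theorem [18], $x\mapsto\mathbb P[x+Z\in D]$ is log-concave. By Anderson's inequality [2], this function is largest at $x=0$ if $D=-D$.

Section 2 constructs the examples and proves the lower bounds. Section 3 bounds the depth and number of the minima. Section 4 gives the matching algorithm, and Section 5 lists what remains open.

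## 2. Description of the Examples.

All examples have sublevel sets that are long in some directions and thin in the others. Smoothing has little effect along the long directions. Across the thin ones, it turns the width of a sublevel set into a function value.

**2.1. Two Planar Examples.**

PROPOSITION 2.1. *Let $N\ge2$ and $0<\varepsilon<\varepsilon_N:=\frac1N(1-\frac1N)^{N-1}$. Then $M_n(\varepsilon)\ge N$ for all $n\ge2$.*

*Proof.* Since $f$ may ignore variables, it suffices to take $n=2$. Let $\theta=1-1/N$ and $\Psi(u)=\mathbb P[|Z_2|\le u]$, and fix $\beta\in(\varepsilon/\varepsilon_N,1)$. Define $0=a_0<a_1<\dots<a_N$ by $\Psi(a_j)=\beta\theta^{N-j}$ for $j\ge1$. Let $H$ equal $\theta^{j-1}$ on $(a_{j-1},a_j]$ and vanish outside $(0,a_N]$. For $L>0$ set

$$f(Lu,s)=1-H(u)\,\mathbf 1\{|s|\le u\}.$$

The nontrivial sublevel sets are the convex sets $\{(Lu,s):0<u\le a_j,\ |s|\le u\}$, so $f\in\mathcal Q_2$. Anderson's inequality gives

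$$1-F(Lu,s)\le1-F(Lu,0)=\mathbb E[(H\Psi)(u+Z_1/L)].$$

As $L\to\infty$, the right side tends to $(H\Psi)(u)$ at every continuity point.

The left limit of $H\Psi$ at $a_j$ is $\beta\theta^{N-1}$ for $1\le j\le N$, and its right limit is $\beta\theta^N$ for $1\le j<N$. The difference is $\beta\varepsilon_N>\varepsilon$. Choose $u_j$ slightly below $a_j$, choose $v_j$ slightly above $a_j$, and then take $L$ large. For $i<j$, a path from $(Lu_i,0)$ to $(Lu_j,0)$ crosses the line $\{Lv_i\}\times\mathbb R$. On that line $F$ exceeds both end values by more than $\varepsilon$. ∎

The second example explains why we normalize the range of $f$ rather than the size of the noise. The rounding of a convex function can produce arbitrarily many minima, each almost as deep as the rounding step.

PROPOSITION 2.2. *For every $N$ and $0<\varepsilon<1$, there is a maximum $g$ of three affine functions on $\mathbb R^2$ such that the Gaussian convolution of the unbounded function $f=\lceil g\rceil$ has $N$ points that are $\varepsilon$-separated in $\mathbb R^2$.*

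*Proof.* For $s_0,B>0$ and $L\ge1$, let $p=\mathbb P[|Z_2|>s_0]$ and

$$g(Lu,s)=u+B\Big(|s|-s_0-\frac{u}{Bp}\Big)_+.$$

The function $h(t)=\mathbb E(|Z_2|-t)_+$ has a 1-Lipschitz derivative, and $h'(s_0)=-p$. Hence $\mathbb E\,g(Lu,Z_2)$ is within $u^2/(2Bp^2)$ of the constant $Bh(s_0)$.

The rounding error $\lceil g\rceil-g$ lies in $[0,1)$. At $(Lu,Z_2)$ it equals $\lceil u\rceil-u$ except with probability at most $p+|u|/(Bp)$. Therefore

$$\big|\mathbb E f(Lu,Z_2)-Bh(s_0)-(\lceil u\rceil-u)\big|\le p+\frac{|u|}{Bp}+\frac{u^2}{2Bp^2}.$$

Take $p$ small, then $B$ large, then $L$ large. This makes $F(Lu,0)-Bh(s_0)$ as close as we wish to $\lceil u\rceil-u$ at any given finite set of noninteger $u$. Since $f$ is nondecreasing in $|s|$, Anderson's inequality gives $F(Lu,s)\ge F(Lu,0)$. Conclude as before, with $u_j$ slightly below and $v_j$ slightly above the integer $j$. ∎

The steps of $f$ in the first coordinate are much longer than $\sigma$. The example therefore does not contradict the advice in [14] to choose $\sigma$ above the period of the noise.

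**2.2. Embedding a Prescribed Landscape.** Fix an integer $d\ge1$ and define

$$Q=[-1,1]^d,\qquad \xi=\frac1{160d},\qquad \alpha=\frac1{10}+4(d+1)\xi,\qquad\gamma=\frac{\xi^2}{4d+2}.$$

For $L>0$, we write points of $\mathbb R^{d+2}$ as $(Lu,s)$ with $u\in\mathbb R^d$ and $s\in\mathbb R^2$. We split $Z=(Z',Z'')$ in the same way.

LEMMA 2.3. *Let $g:\mathbb R^d\to[0,d]$ be such that $g(u)-\|u\|^2$ is concave. There is a piecewise constant $f_g\in\mathcal Q_{d+2}$ whose convolution $F_g$ satisfies*

$$1-F_g(Lu,s)\le1-F_g(Lu,0)=\mathbb E\big[\big((\alpha+\gamma g)\mathbf 1_Q\big)(u+Z'/L)\big].\tag{2.1}$$

*The value $f_g(Lu,s)$ depends on $g$ only through $g(u)$. Moreover, $f_g(0)=0$ and $\mathbb P[f_g(Z)=0]\ge\frac1{10}\mathbb P[Z'\in LQ]$.*

*Proof.* Let $\omega(z)=z+z^2/4$. For $u\in Q$ and $i=1,\dots,d$, set

$$e_{2i-1}(u)=\omega(\xi u_i),\qquad e_{2i}(u)=\omega(-\xi u_i),\qquad e_{2d+1}(u)=\frac{\xi^2}2\big(g(u)-\|u\|^2\big).$$

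Define $P_j=\frac1{10}+4j\xi+e_j$. Since $|e_j|\le2\xi$, we have

$$\tfrac1{10}\le P_1\le\dots\le P_{2d+1}\le\tfrac15.$$

In the sum of the $e_j$, the linear terms cancel in pairs and the quadratic terms cancel against $e_{2d+1}$. Thus

$$\frac1{2d+1}\sum_{j=1}^{2d+1}P_j=\alpha+\gamma g.\tag{2.2}$$

Let $\varrho(p)=\sqrt{-2\log(1-p)}$, so that $\mathbb P[\|Z''\|\le\varrho(p)]=p$. For $0<p\le1/5$ we have $\varrho^2<1/2$, and so

$$\varrho'=\frac1{(1-p)\varrho}>0,\qquad\varrho''=\varrho'\,\frac{1-\varrho^{-2}}{1-p}\le-\varrho'.$$

We claim that every $\varrho\circ P_j$ is concave on $Q$. For $j=2d+1$, this holds because $P_j$ is concave and $\varrho$ is concave and increasing. For $j\le2d$, the second derivative with respect to $z=\pm\xi u_i$ is

$$\varrho''\,\omega'(z)^2+\tfrac12\varrho'\le\varrho'\,\big(\tfrac12-\omega'(z)^2\big)<0,$$

since $\omega'(z)\ge3/4$.

It follows that the sets $D_j=\{(Lu,s):u\in Q,\ \|s\|\le\varrho(P_j(u))\}$ are convex and nested. Hence

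$$f_g:=1-\frac1{2d+1}\sum_{j=1}^{2d+1}\mathbf 1_{D_j}$$

is quasiconvex. To obtain (2.1), condition on $Z'$, apply Anderson's inequality to each disc, and use (2.2). The remaining claims follow from the definition of $f_g$, which vanishes on $D_1$, and from $P_1\ge1/10$. ∎

The construction gives each variable $u_i$ a share of order $1/d$ of the levels of $f$, and lets it move their probabilities by an amount of order $1/d$. The useful effect is quadratic in that movement, so $\gamma$ has order $d^{-3}$. Since $g$ may be as large as $d$, barriers of height about $d^{-2}$ are possible. This is the origin of the scale $d\approx\varepsilon^{-1/2}$.

**2.3. Choice of the Landscape.** Suppose that $d\sqrt\varepsilon\le c_0:=1/12000$. Define $r$ and $L$ by

$$\gamma r^2=3\varepsilon,\qquad L=4\sqrt d/\varepsilon.$$

Since $\gamma\ge1/(153600\,d^3)$, we have $r\le700\,d^{3/2}\sqrt\varepsilon\le\sqrt d$.

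Let $V$ be a maximal subset of $[-\frac12,\frac12]^d$ whose points are more than $2r$ apart. The closed balls of radius $2r$ around these points cover that cube, and each has volume at most $(2r\sqrt{2\pi e/d})^d$. Hence

$$|V|\ge(6000\,d\sqrt\varepsilon)^{-d}.\tag{2.3}$$

For $W\subseteq V$, define $g_W(u)=\sum_{v\in W}(r-\|u-v\|)_+^2$.

LEMMA 2.4. *Each $g=g_W$ satisfies the hypotheses of Lemma 2.3. If $v\in W$ and $g(u)=0$, then for all $s$,*

$$F_g(Lu,s)\ge F_g(Lv,0)+2\varepsilon.$$

*Proof.* The function $t\mapsto(r-t)_+^2-t^2$ is concave and nonincreasing on $[0,\infty)$. Substituting $t=\|u-v\|$ and adding an affine function shows that a single summand minus $\|u\|^2$ is concave. The summands have disjoint compact supports, so $g-\|\cdot\|^2$ is locally concave and therefore concave. Also, $0\le g\le r^2\le d$, and $g$ is $2r$-Lipschitz.

We have $2\gamma r\le1$ and $\mathbb E\|Z'\|/L\le\varepsilon/4$. Thus (2.1) gives $1-F_g(Lu,s)\le\alpha+\varepsilon/4$ when $g(u)=0$.

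By Markov's inequality, $v+Z'/L\notin Q$ with probability at most $\varepsilon/2$. Since $\alpha+\gamma g\le1$ and $\gamma g(v)=3\varepsilon$, (2.1) also gives

$$1-F_g(Lv,0)\ge\alpha+3\varepsilon-\varepsilon/4-\varepsilon/2.$$

Subtracting the two estimates proves the claim. ∎

We now obtain both lower bounds. An *$\varepsilon$-minimizer* is a point $x\in C$ with $F(x)\le\min_CF+\varepsilon$.

THEOREM 2.5. *There are absolute constants $c_1,\varepsilon_0>0$ such that the following hold for $0<\varepsilon\le\varepsilon_0$.*

*(i) If $n\ge2$, then $M_n(\varepsilon)\ge e^{c_1\Lambda}$. The points constructed remain separated when paths may leave $C$.*

*(ii) Let $n\ge3$, and let $C$ be the ball of radius $\varepsilon^{-3/2}$ about the origin. Consider any randomized algorithm that evaluates $f$ at no more than $T$ adaptively chosen points of $\mathbb R^n$. There is a piecewise constant $f\in\mathcal Q_n$, with $f(0)=0$ and $\mathbb P[f(Z)=0]\ge1/20$, on which the algorithm returns an $\varepsilon$-minimizer with probability at most $(T+1)e^{-c_1\Lambda}$.*

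*Proof.* Take $\varepsilon_0=c_0^2$. If $n=2$, then $\Lambda\le\log(1/\varepsilon)$. Since $\varepsilon_N>1/(eN)$, Proposition 2.1 gives $M_2(\varepsilon)\ge\lfloor1/(e\varepsilon)\rfloor\ge e^{\Lambda/2}$.

For $n\ge3$, let $d=\min\{n-2,\lfloor c_0/\sqrt\varepsilon\rfloor\}$, and let all functions ignore the last $n-d-2$ variables. Then $c_0m/2\le d\le m$. The number $B=(6000\,d\sqrt\varepsilon)^{-1}$ is at least 2, and

$$1+\frac1{m\sqrt\varepsilon}\le1+6000B\le B^{14}.$$

By (2.3) and (1.3), $\log|V|\ge d\log B\ge c_1\Lambda$ with $c_1=c_0/56$.

For (i), take $W=V$. A path between two different points $(Lv,0)$ and $(Lv',0)$, with $v,v'\in V$, contains a point with $\|u-v\|=r$. There $g_V(u)=0$, so Lemma 2.4 shows that these $|V|$ points are $2\varepsilon$-separated.

For (ii), let $f_v$ be the function built from $W=\{v\}$, and let $f_\emptyset$ be the one built from $W=\emptyset$. Lemma 2.3 gives the stated properties at the origin. The cylinders $S_v=\{\|u-v\|\le r\}\subset\mathbb R^n$ are pairwise disjoint, and $f_v=f_\emptyset$ outside $S_v$. Since $\|Lv\|\le2d/\varepsilon\le\varepsilon^{-3/2}$, the point $(Lv,0)$ is feasible. By Lemma 2.4, every $\varepsilon$-minimizer for $f_v$ lies in $S_v$.

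Fix the random seed and run the algorithm on $f_\emptyset$. Its queries and its output meet at most $T+1$ cylinders. For every other $v$, the run on $f_v$ is identical and fails. Averaging over the seed and over $v\in V$ bounds the mean success probability by $(T+1)/|V|$. ∎

*Remark.* The minima in (i) do not depend on the discontinuity of $f$. Work in the dimension, $2$ or $d+2$, in which the example is built. Let $D_1\subset\dots\subset D_J$ be the closures of its nontrivial sublevel sets, and put

$$\bar g(y)=\|y\|^2+\sum_{j}A_j\operatorname{dist}(y,D_j)^2.$$

On $D_j$, this function has an upper bound $B_j$ that depends only on $A_1,\dots,A_{j-1}$, and we may take $B_j>B_{j-1}+1$. Given $\vartheta>0$, choose the $A_j>0$ successively so that $\bar g>B_j+1$ at distance at least $\vartheta$ from $D_j$.

A suitable smooth $h:\mathbb R\to(0,1)$ with $h'>0$ then satisfies $|h\circ\bar g-f|\le\vartheta$ outside the $\vartheta$-neighborhoods of the boundaries $\partial D_j$. Their volume tends to zero with $\vartheta$, so the convolutions converge uniformly. Our barriers are strictly higher than $\varepsilon$, so they survive. The function $h\circ\bar g$ is continuously differentiable and quasiconvex, and it has exactly one stationary point.

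## 3. Upper Bounds.

Throughout this section, $f\in\mathcal Q_n$. We use only that $\mathbb P[f(x+Z)\le t]$ is nondecreasing in $t$ and log-concave in $x$. The results therefore hold for every log-concave smoothing density.

**3.1. Depth of the Minima.** Proposition 2.1 with $N=2$ gives barriers of any height below $1/4$. This constant is optimal.

PROPOSITION 3.1. *If $\varepsilon>1/4$, then $M_n(\varepsilon)=1$ for all $n$.*

*Proof.* Given $x,y\in C$, let $p(t)$ and $q(t)$ be the distribution functions of $f(x+Z)$ and $f(y+Z)$. Then $1-F(x)=\int_0^1p$ and $1-F(y)=\int_0^1q$. For $z$ on the segment $[x,y]$, log-concavity gives

$$F(z)\le1-\int_0^1\min\{p,q\}=F(x)+\int_0^1(p-q)_+=F(y)+\int_0^1(q-p)_+.$$

The last two integrals are the areas of the subsets $\{(t,s):q(t)<s\le p(t)\}$ and $\{(t,s):p(t)<s\le q(t)\}$ of the unit square. These sets have disjoint projections on the $t$-axis. By monotonicity of $p$ and $q$, they also have disjoint projections on the $s$-axis. Their areas are thus at most $ab$ and $(1-a)(1-b)$ for some $a,b\in[0,1]$. The product of these bounds is at most $1/16$, so one of the areas is at most $1/4$. ∎

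**3.2. A Finite Family of Convex Cells.** For $0<\varepsilon\le1$, set

$$K=\lceil15/\varepsilon\rceil,\qquad\delta=1/K,\qquad\eta=\max\{\sqrt\delta,1/n\},\qquad\lambda=(\sqrt\delta/\eta)^3.$$

Then $\varepsilon/16\le\delta\le\varepsilon/15$ and $0<\lambda\le1$. For $k=0,\dots,K-1$, let $p_k(x)=\mathbb P[f(x+Z)\le k\delta]$, and put $G=\delta\sum_kp_k$. This is a lower Riemann sum for $1-F$, so

$$1-G-\delta\le F\le1-G.\tag{3.1}$$

We use the following entropy bound [21, Theorem 2.7.5]. For every probability measure on $\mathbb R$, the monotone functions with values in $[0,1]$ can be covered by $e^{c/\eta}$ brackets of $L^3$-size $\eta$. Applied to the uniform measure on $K$ points, it gives a set $\mathcal L\subset[0,1]^K$ with $|\mathcal L|\le e^{c/\eta}$ such that every nondecreasing $a\in[0,1]^K$ has some $\ell\in\mathcal L$ with

$$\ell\le a,\qquad\delta\sum_k(a_k-\ell_k)^3\le\eta^3.\tag{3.2}$$

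A *label* is a triple $(\ell,\tau,b)$ with $\ell\in\mathcal L$, $\tau\in\{1,\dots,K\}$, and $b\in\{0,\delta,\dots,1\}$. The set of labels does not depend on $f$. We have $1/\eta\le4m$ and $\eta/\sqrt\delta\le(1+1/(n\sqrt\varepsilon))^4$, so (1.3) yields

$$\#\{\text{labels}\}\le(K+1)^2e^{c/\eta}\le e^{c\Lambda},\qquad\lambda^{-n}\le e^{12\Lambda}.\tag{3.3}$$

Given a label, let $q_k=\max\{\ell_k^2,\delta\}$ and define

$$\psi_k=\log\frac{p_k}{q_k}\quad(\tau\le k<K),\qquad\psi_K=\delta\sum_{k=\tau}^{K-1}q_k\psi_k-b.$$

These functions are concave, with the convention $\log0=-\infty$. Hence the *cells*

$$Y_s=\{y\in C:\psi_k(y)\ge-s\text{ for }k=\tau,\dots,K\},\qquad s\ge0,$$

are convex.

LEMMA 3.2. *Every $x\in C$ can be assigned a label such that $x\in Y_0$ and*

$$F\big((1-\lambda)x+\lambda y\big)\le F(x)+14\delta\qquad\text{for all }y\in Y_{2\delta}.\tag{3.4}$$

*If this label has $\tau<K$, then $\inf f\le(\tau-1)\delta$.*

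*Proof.* Write $p_k$ for $p_k(x)$, and choose $\ell$ from (3.2) with $a_k=\sqrt{p_k}$. Let $\tau$ be the first index in $\{1,\dots,K-1\}$ with $p_{\tau-1}\ge\delta$, or $\tau=K$ if there is none. This gives the last assertion, as well as

$$\delta\sum_{k<\tau}p_k\le2\delta,\qquad \delta\le q_k\le p_k\quad(\tau\le k<K).\tag{3.5}$$

All sums below run over $\tau\le k<K$. Since $0\le q_k\log(p_k/q_k)\le p_k-q_k\le1$, we can choose $b$ so that $0\le\psi_K(x)<\delta$. Then $x\in Y_0$.

We first bound the error made in replacing $p_k$ by $q_k$. Let $w_k=\sqrt{p_k}-\sqrt{q_k}$, which lies in $[0,a_k-\ell_k]$. Then

$$(p_k-q_k)\log\frac{p_k}{q_k}\le w_k(2\sqrt{q_k}+w_k)\frac{2w_k}{\sqrt{q_k}}\le4w_k^2+\frac{2w_k^3}{\sqrt\delta}.$$

By (3.2), Hölder's inequality, and $\eta\ge\sqrt\delta$,

$$\delta\sum(p_k-q_k)\psi_k(x)\le4\eta^2+\frac{2\eta^3}{\sqrt\delta}\le\frac{6\delta}\lambda.\tag{3.6}$$

Now let $y\in Y_{2\delta}$, and put $\Delta_k=\psi_k(y)-\psi_k(x)$. We have

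$$\delta\sum q_k\Delta_k=\psi_K(y)-\psi_K(x)\ge-3\delta.$$

Since $\Delta_k\ge-2\delta-\psi_k(x)$ and $0\le p_k-q_k\le1$, inequality (3.6) gives

$$\delta\sum(p_k-q_k)\Delta_k\ge-2\delta-6\delta/\lambda.$$

At $z=(1-\lambda)x+\lambda y$, log-concavity implies $p_k(z)\ge p_ke^{\lambda\Delta_k}\ge p_k(1+\lambda\Delta_k)$. Summing these inequalities and using (3.5), we find

$$G(z)\ge G(x)-2\delta-\lambda(5\delta+6\delta/\lambda)\ge G(x)-13\delta.$$

Together with (3.1), this proves (3.4). ∎

The error in (3.6) is of second order in the $w_k$. This is why an approximation to accuracy $\sqrt\delta$ suffices in every dimension.

**3.3. Number of the Minima.**

THEOREM 3.3. *There is an absolute constant $c_2$ such that $M_n(\varepsilon)\le e^{c_2\Lambda}$ for all $n\ge1$ and $0<\varepsilon\le1$.*

*Proof.* Let $x_1,\dots,x_N$ be $\varepsilon$-separated points that receive the same label in Lemma 3.2. Their convex hull $H$ lies in $Y_0$. The set $H_i=(1-\lambda)x_i+\lambda H$ is a convex subset of $H$ that contains $x_i$. By (3.4), $F<F(x_i)+\varepsilon$ on $H_i$.

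If $H_i$ and $H_j$ had a common point for some $i\ne j$, the segments joining it to $x_i$ and $x_j$ would form a path that violates the separation. So the $H_i$ are disjoint. Comparing volumes in the affine hull of $H$ gives $N\le\lambda^{-n}$. Summing over the labels and applying (3.3) completes the proof. ∎

## 4. A Matching Algorithm.

We now show that the exponent in Theorem 2.5(ii) has the right order. Only evaluations of $f$ are counted. Some initial information is necessary, since otherwise $f$ could be constant outside a hidden convex set.

ASSUMPTION 1. *The function $f$ belongs to $\mathcal Q_n$, and the known set $C$ has nonempty interior. We are given $x_0\in C$, $R\ge1$, and $\kappa\in(0,1]$ such that $\|x-x_0\|\le R$ on $C$ and*

$$\mathbb P\big[f(x_0+Z)\le\inf f+\varepsilon/16\big]\ge\kappa.$$

The instances in Theorem 2.5(ii) satisfy this with $x_0=0$, $R=\varepsilon^{-3/2}$, and $\kappa=1/20$.

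Fix a minimizer $x_*$ of (1.1), and call its label from Lemma 3.2 the *correct* label.

**4.1. Testing a Point.** Put $\mu=\min\{\delta,\kappa\}/2$ and $\zeta=\delta\mu^2/(1000R)$. The identity

$$\nabla p_k(z)=\mathbb E\big[Z\,\mathbf 1\{f(z+Z)\le k\delta\}\big]$$

shows that $p_k$ is 1-Lipschitz. A *probe* at $z$ estimates all $p_k(z)$ and $\nabla p_k(z)$ by averages over fresh samples. It is *accurate* if all errors have norm at most $\zeta$. Each coordinate being averaged is sub-Gaussian with an absolute constant. Thus $O(n\zeta^{-2}\log(nK/\beta))$ evaluations make a probe accurate with probability at least $1-\beta$.

LEMMA 4.1. *Suppose Assumption 1 holds. There is a test that takes a label and a point $y\in C$ and uses at most $8R/\mu+2$ probes. If the label is correct and the probes are accurate, the test either correctly asserts that $y\in Y_{2\delta}$, or returns a closed half-space that contains $Y_\delta$ but not $y$.*

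*Proof.* If $\tau=K$, the correct label has $b=0$ and $Y_0=C$, so the test accepts. Otherwise, Assumption 1 and the last assertion of Lemma 3.2 give $p_\tau(x_0)\ge\kappa\ge\mu$. We also have $p_\tau\ge\delta e^{-\delta}\ge\mu$ on $Y_\delta$.

Walk along the segment from $x_0$ to $y$ in steps of length at most $\mu/8$, probing at each point. Stop at the first point $z$ where the estimate of $p_\tau$ is below $\mu/2$, or at $z=y$ if there is none. By the Lipschitz bound, $p_k(z)\ge p_\tau(z)\ge\mu/4$ for all $k\ge\tau$.

The probe at $z$ therefore determines the tangent plane of $\log p_k$ at $z$ with error at most

$$\frac{16\zeta}\mu+2R\,\frac{144\zeta}{\mu^2}\le\frac\delta2$$

throughout $C$. Raising the estimated plane by $\delta/2$ gives an affine function $T_k$ with

$$T_k\ge\log p_k\ \text{ on }C,\qquad T_k(z)\le\log p_k(z)+\delta.$$

Suppose the estimate of $p_\tau(z)$ is below $\mu/2$. Then

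$$T_\tau(z)\le\log(5\mu/8)+\delta<\log\mu\le T_\tau(x_0).$$

Since $z$ lies between $x_0$ and $y$, also $T_\tau(y)<\log\mu$. The test returns $\{T_\tau\ge\log\mu\}$.

In the remaining case $z=y$. Replacing $\log p_k$ by $T_k$ in the definitions of $\psi_\tau,\dots,\psi_K$ gives affine functions $\hat\psi_k\ge\psi_k$ on $C$ with $\hat\psi_k(y)\le\psi_k(y)+\delta$. If some $\hat\psi_k(y)<-\delta$, the test returns $\{\hat\psi_k\ge-\delta\}$. If not, then $y\in Y_{2\delta}$. ∎

**4.2. Complete Algorithm.** Let $\nu=\delta^2/(4R)$, and define

$$I=\begin{cases}\lceil en\log(1/\nu)\rceil+1&\text{if }\lambda=1,\\ \lceil4(2/\lambda)^n(n\log(1/\nu)+2)\rceil&\text{if }\lambda<1.\end{cases}$$

For each label, the algorithm runs either the center-of-gravity method or a randomized cutting-plane method (compare [4]).

ALGORITHM 1.

**Step 1: Search.** *For each label, set $P\leftarrow C$ and repeat Steps 1a and 1b a total of $I$ times. Abandon the label if $P$ has volume zero or the test is undefined.*

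**Step 1a: Candidate.** *If $\lambda=1$, let $y$ be the centroid of $P$. Otherwise, draw $y$ uniformly from $P$. Record $y$.*

**Step 1b: Cut.** *Apply the test of Lemma 4.1 to $y$. If it returns a half-space, intersect $P$ with it.*

**Step 2: Selection.** *Estimate $F$ to accuracy $\delta/2$ at every recorded point, and return a point with the lowest estimate.*

THEOREM 4.2. *Suppose Assumption 1 holds and $0<\varepsilon\le1$. There is an absolute constant $c_3$ such that Algorithm 1 can be run with at most $(nR/\kappa)^{c_3}e^{c_3\Lambda}$ evaluations of $f$ and returns an $\varepsilon$-minimizer with probability at least $2/3$.*

*Proof.* If $\lambda<1$, then $n<\delta^{-1/2}$, so $n\le4m$ and $2^n\le e^{c\Lambda}$. By (1.3) and (3.3), the total number of probes and final estimates is therefore at most $(nR/\kappa)^ce^{c\Lambda}$ in both cases. Choose the sample sizes so that all of them are accurate with probability at least $5/6$. Since $1/\varepsilon\le e^{2\Lambda}$, this gives the stated cost.

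Call $y$ *good* if $F(y)\le F(x_*)+14\delta$. If a good point is recorded and all estimates are accurate, the output has error at most $15\delta\le\varepsilon$. It remains to analyze the search for the correct label.

For $\tau\le k<K$ we have $p_k(x_*)\ge\delta$. On the set $x_*+\nu(C-x_*)$, the Lipschitz bound gives

$$p_k\ge p_k(x_*)-\delta^2/2\ge e^{-\delta}p_k(x_*).$$

This set therefore lies in $Y_\delta$. As long as the probes are accurate,

$$x_*\in Y_\delta\subseteq P,\qquad\operatorname{vol}P\ge\nu^n\operatorname{vol}C.\tag{4.1}$$

*Case $\lambda=1$.* By Grünbaum's theorem [7], a closed half-space containing the centroid of a convex body contains at least a fraction $1/e$ of its volume. Each cut removes at least this fraction of $P$, so (4.1) allows fewer than $I$ cuts. Some recorded point is thus accepted as a member of $Y_{2\delta}$, and it is good by (3.4).

*Case $\lambda<1$.* Let $\Phi_i$ equal $\operatorname{vol}P/\operatorname{vol}C$ after $i$ repetitions if, for this label, no good point has been recorded and no probe has been inaccurate. Let $\Phi_i=0$ otherwise. We claim that

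$$\mathbb E[\Phi_{i+1}\mid\text{past}]\le(1-\lambda^n2^{-n-2})\,\Phi_i.\tag{4.2}$$

We may assume $\Phi_i>0$. Suppose first that $\operatorname{vol}(P\cap Y_{2\delta})\ge2^{-n-1}\operatorname{vol}P$. The set $(1-\lambda)x_*+\lambda(P\cap Y_{2\delta})$ lies in $P$ and consists of good points. The next candidate belongs to it with probability at least $\lambda^n2^{-n-1}$, which gives (4.2).

Suppose instead that $\operatorname{vol}(P\cap Y_{2\delta})<2^{-n-1}\operatorname{vol}P$. If $y\notin Y_{2\delta}$, then either a probe is inaccurate or a cut excludes $y$. Such a cut removes at least half of $P\cap(2y-P)$, because that set is symmetric about $y$. Fubini's theorem gives the classical identity [20]

$$\int_P\operatorname{vol}\big(P\cap(2y-P)\big)\,\mathrm dy=2^{-n}(\operatorname{vol}P)^2.$$

The expected relative decrease of $\Phi_i$ is therefore at least $\frac12(2^{-n}-2^{-n-1})=2^{-n-2}$. This proves (4.2).

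By (4.1), a nonzero $\Phi_I$ is at least $\nu^n$. Markov's inequality now gives

$$\mathbb P[\Phi_I\ne0]\le\nu^{-n}\exp(-I\lambda^n2^{-n-2})\le e^{-2}<\tfrac16.$$

The total failure probability is at most $1/3$. ∎

## 5. Concluding Remarks.

For bounded quasiconvex functions, one exponent $\Lambda$ governs both the number of deep minima created by Gaussian smoothing and, for $n\ge3$ under Assumption 1, the cost of global minimization. In particular, the stationarity guarantee of [14] cannot be upgraded to global $\varepsilon$-optimality with a number of evaluations polynomial in $n$, $1/\varepsilon$, and the radius of $C$, even on this class. On the other hand, with a warm start and fixed accuracy, polynomially many evaluations in $n$, $R$, and $1/\kappa$ suffice.

Our estimates are sharp only up to constant factors in the exponent, and we have not optimized those constants. The exact power of $1/\varepsilon$ in $M_n(\varepsilon)$ for fixed $n\ge2$ remains open. Algorithm 1 serves to establish the evaluation complexity and is not intended as a practical method.

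The examples also use very elongated sublevel sets. It would be useful to know how (1.2) changes when $f$ is a monotone function of a well-conditioned strongly convex function.
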